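# Exceptional step sizes in the law of the iterated logarithm for stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of the iterated logarithm for stochastic approximation holds outside a null set that depends on the step sizes $a_n$. We ask what happens when all step sizes are run on one path of errors. We consider stable linear recursions in $\mathbf R^d$, errors with a sufficiently accurate strong Gaussian approximation, and steps that decrease to zero with $1/a_n-1/a_{n-1}\to0$. Let $L$ be the usual constant. Almost surely, the steps with $\log\log n/\log(a_1+\dots+a_n)\to\gamma$ produce exactly the constants in $[\sqrt{1-\gamma}\,L,\sqrt{1+\gamma}\,L]$. Thus one null set serves all these steps if and only if $\gamma=0$. The smallest upper envelope of the standardized error, over all the steps considered, has the exact order $(\log\log n)^{1/4}$. The results extend to convergent solutions of nonlinear recursions that are differentiable at the root.

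*Keywords:* Stochastic approximation; Law of the iterated logarithm; Exceptional step sizes; Increments of the Wiener process

## 1. Introduction

The Robbins–Monro and Kiefer–Wolfowitz methods for locating a zero $\theta$ of a map $F:\mathbf R^d\to\mathbf R^d$ are instances of the recursion

$$X_n=X_{n-1}-a_n(F(X_{n-1})+\Psi_n)+b_nV_n,\qquad n\ge1. \tag{1}$$

Here $a_n,b_n>0$ are step sizes, the $V_n$ are random errors and $\Psi_n$ is a small bias. Suppose that $F(x)=A(x-\theta)+o(\|x-\theta\|)$, and that the smallest real part $\lambda^*$ of an eigenvalue of $A$ is positive. The fluctuations of $X_n$ about $\theta$ are then governed by

$$Y_n=(I-a_nA)Y_{n-1}+b_nV_n,\qquad Y_0=0. \tag{2}$$

We call $Z_n=a_n^{1/2}b_n^{-1}Y_n$ the standardized error and put $\ell_n=\log(a_1+\dots+a_n)$. For regular deterministic steps, and errors obeying an almost sure invariance principle, Koval and Schwabe (2003) proved the law of the iterated logarithm (LIL)

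$$\limsup_{n\to\infty}\ell_n^{-1/2}\|Z_n\|=L\quad\text{a.s.}, \tag{3}$$

with an explicit constant $L$.

In (3) one constant serves a very large class of steps. Does one null set serve them as well? The question arises whenever a simulation is repeated with the same seed and the steps are adjusted after inspecting the output.

For the steps and errors specified in Section 2, the answer depends on the ratio $\log\log n/\ell_n$. The law (3) holds simultaneously for all steps along which this ratio tends to zero. Otherwise there are exceptional steps, and we determine all their constants. Together these fill the interval $[0,\sqrt2L]$. Although the constant can vanish, the standardized error cannot be kept bounded: the best attainable envelope is of order $(\log\log n)^{1/4}$.

For prescribed steps, related LILs are due to Koval and Schwabe (1998), Pelletier (1998) and, in compact form, Mokkadem and Pelletier (2005). Pham et al. (2025) give time-uniform bounds of LIL order. Ou et al. (2026) obtain almost sure lower bounds for predictable steps in convex optimization, with a null set that may depend on the rule. To our knowledge, the range of the constant over all steps on one path has not been studied.

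The closest ideas come from the theory of increments of the Wiener process. Our upper bound adapts to an exponential kernel the estimates of Csörgő and Révész (1979), Hanson and Russo (1983) and Chen et al. (1986). Our lower constant is the one that Book and Shore (1978) found for the lower limit of maximal increments over a deterministic window. Here the window $1/a_n$ may move so as to avoid large increments, and the main task is to decide how far it can succeed. Exceptional steps are analogous to the fast points of Orey and Taylor (1974) and the slow points of Kahane (1974).

Section 2 states the results for (2). Section 3 reduces them to properties of a single Gaussian field, and Section 4 contains their proofs. Section 5 treats (1) and state-dependent errors.

We use the Euclidean norm and the associated operator norm, and write $\log t=\ln\max\{t,e\}$. The letter $c$ stands for positive nonrandom constants, not always the same, which do not depend on the steps. The symbols $O$ and $o$ refer to a fixed sample point and fixed steps.

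## 2. Exceptional step sizes for the linear equation (2)

Fix $\tau\in[0,2\lambda^*)$ and a positive definite matrix $D$. Put $B=A-(\tau/2)I$ and

$$\Sigma=\int_0^\infty e^{-Bt}De^{-B^\top t}\,dt,\qquad L=(2\|\Sigma\|)^{1/2}. \tag{4}$$

This is the constant in (3). Write $h_n=1/a_n$. A pair $(a,b)$ of positive sequences is called *admissible* if

$$h_n\to\infty,\qquad 0\le h_n-h_{n-1}\to0, \tag{5}$$

$$\frac1{a_n}\left(1-\frac{b_n^2/a_n}{b_{n-1}^2/a_{n-1}}\right)\to\tau. \tag{6}$$

Every sequence satisfying (5) is completed to an admissible pair by

$$b_n=a_n\exp\Big(-\frac\tau2\sum_{j\le n}a_j\Big). \tag{7}$$

Since $a_n$ is nonincreasing and $h_n=o(n)$, we have for large $n$

$$\max\{\log(na_n),\ \log\log n\}\le\ell_n\le\log n. \tag{8}$$

Hence the numbers

$$\gamma_*(a)=\liminf_{n\to\infty}\frac{\log\log n}{\ell_n},\qquad \gamma^*(a)=\limsup_{n\to\infty}\frac{\log\log n}{\ell_n}$$

lie in $[0,1]$.

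Let $W$ be a Wiener process with covariance $D$, defined on the same space as the errors. Put $S_n=V_1+\dots+V_n$ and $\Delta_n=\|S_n-W(n)\|$. We denote by $\mathcal S(\omega)$ the set of admissible pairs for which

$$\Delta_n(\omega)=o\big((\ell_n/a_n)^{1/2}\big). \tag{9}$$

For the sharpness results we also assume that, for some $\kappa\in(0,1/2)$,

$$\Delta_n=O(n^{1/2-\kappa})\quad\text{a.s.} \tag{10}$$

**Theorem 1.** *For almost every $\omega$, all pairs $(a,b)\in\mathcal S(\omega)$ satisfy*

$$\sqrt{1-\gamma_*(a)}\,L\ \le\ \limsup_{n\to\infty}\ell_n^{-1/2}\|Z_n\|\ \le\ \sqrt{1+\gamma^*(a)}\,L. \tag{11}$$

There is no further restriction on the three quantities in (11).

**Theorem 2.** *Assume (10). For almost every $\omega$ the following holds. Whenever $0\le g_*\le g^*\le1$ and $1-g_*\le z\le1+g^*$, there is a pair $(a,b)\in\mathcal S(\omega)$ of the form (7) with*

$$\gamma_*(a)=g_*,\qquad\gamma^*(a)=g^*,\qquad\limsup_{n\to\infty}\ell_n^{-1/2}\|Z_n\|=\sqrt z\,L.$$

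**Theorem 3.** *Assume (10). There are constants $0<c_1\le c_2<\infty$, depending only on $B$ and $D$, such that for almost every $\omega$*

$$c_1\le\inf_{(a,b)\in\mathcal S(\omega)}\ \limsup_{n\to\infty}\frac{\|Z_n\|}{(\log\log n)^{1/4}}\le c_2. \tag{12}$$

*The upper bound is achieved by a pair of the form (7).*

We comment on the hypotheses. Conditions (6) and (9) are taken from Koval and Schwabe (2003), and pairs of the form (7) meet all their requirements on the steps. For $b_n=a_n$ and $\tau=0$, those requirements are equivalent to (5). The case $b_n=a_n$, $\tau>0$ has no exceptional steps (see the Remark in Section 5). When $b_n\ne a_n$, condition (5) is an additional restriction.

For independent $N(0,D)$ errors we may take $\Delta_n=0$, and $\mathcal S(\omega)$ consists of all admissible pairs. For centred i.i.d. errors with covariance $D$ and a moment of order $p>2$, one can arrange $\Delta_n=o(n^{1/p})$ a.s. on a suitable space (Einmahl, 1987, 1989). Then (10) holds, and (9) holds for all steps with $a_n=O(n^{-2/p})$.

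Theorem 3 concerns the standardized error. It does not assert that $Y_n$ tends to zero faster than it does with steps of order $1/n$. We do not determine the value of the infimum in (12).

## 3. Auxiliary results

Extend $W$ to a two-sided Wiener process, and let $\mathcal F_t$ be generated by its increments up to time $t$. For $t\in\mathbf R$ and $h>0$ define

$$U(t,h)=h^{-1/2}\int_{-\infty}^te^{-(t-s)B/h}\,dW(s)=h^{-3/2}\int_0^\infty Be^{-sB/h}\big(W(t)-W(t-s)\big)\,ds.$$

The second expression shows that $U$ and $h\,\partial_hU$ are continuous centred Gaussian fields. Their laws are invariant under the maps $(t,h)\mapsto(\alpha t+t_0,\alpha h)$, $\alpha>0$. Each $U(t,h)$ has covariance $\Sigma$. Choose $\lambda>0$ with $\|e^{-Bs}\|\le ce^{-\lambda s}$ for $s\ge0$. For $t\le t'$ the Itô isometry gives

$$\|\mathbf E\,U(t,h)U(t',h')^\top\|\le c\exp\Big(-\tfrac12|\ln(h/h')|-\lambda\frac{t'-t}{h'}\Big). \tag{13}$$

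By (6), the standardized error satisfies

$$Z_n=(I-a_nB)Z_{n-1}+a_n^{1/2}V_n+a_nR_n,\qquad\|R_n\|=o(\|Z_{n-1}\|)+O(1). \tag{14}$$

The term $O(1)$ is needed only in Section 5. Apart from (14), no property of $Z_n$ will be used. The next proposition shows that choosing steps amounts to choosing a curve in the field $U$.

**Proposition 1.** *Almost surely the following holds. Let $(a_n)$ satisfy (5) and put $U_n=U(n,h_n)$. Let $u_n$ increase to infinity, with $\|U_n\|=O(u_n)$ and*

$$(h_n-h_{n-1})\ell_n^{1/2}+(a_n\log n)^{1/2}+a_n^{1/2}\Delta_n=o(u_n). \tag{15}$$

*Then every solution of (14) satisfies $Z_n-U_n=o(u_n)$. Under (9) one may take $u_n=\ell_n^{1/2}$.*

The proof requires two lemmas. We use Gaussian concentration in the following form (Ledoux, 2001, Section 7.1; Boucheron et al., 2013, Chapter 5). If $M$ is the a.s. finite supremum of a separable centred Gaussian process with variances at most $s^2$, then $\mathbf EM<\infty$ and, for $z>0$,

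$$\mathbf Ee^{z(M-\mathbf EM)}\le e^{z^2s^2/2},\qquad\mathbf P(M>\mathbf EM+z)\le e^{-z^2/(2s^2)}. \tag{16}$$

We call the rectangles

$$Q_{ij}=[ie^j,(i+1)e^j]\times[e^j,e^{j+1}],\qquad i\ge1,\ j\ge0,$$

*cells*. A point $(t,h)$ with $1\le h\le t$ lies in a cell with $j=\lfloor\ln h\rfloor$ and $i\le et/h$. By invariance, the variables $M_{ij}=\sup_{Q_{ij}}\|U\|$ have a common mean $\mu$. They satisfy (16) with $s^2=L^2/2$. The first inequality in (16) therefore shows that, for a set $Q$ covered by $K$ cells,

$$\mathbf E\sup_Q\|U\|\le\mu+L(\ln K)^{1/2}. \tag{17}$$

**Lemma 1.** *Put $\Lambda(t,h)=\log(t/h)+\log\log t$. Almost surely*

$$\limsup_{t\to\infty}\sup_{1\le h\le t}\frac{\|U(t,h)\|}{\Lambda(t,h)^{1/2}}\le L,\qquad\limsup_{t\to\infty}\sup_{1\le h\le t}\frac{\|h\,\partial_hU(t,h)\|}{\Lambda(t,h)^{1/2}}\le c.$$

**Proof.** For $\varepsilon>0$, (16) gives

$$\mathbf P\Big(M_{ij}>\mu+L\sqrt{(1+\varepsilon)\ln(i(j+1))}\Big)\le(i(j+1))^{-1-\varepsilon}.$$

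Only finitely many of these events occur. For the cell containing $(t,h)$ we have $\ln(i(j+1))\le\Lambda(t,h)+2$. This proves the first assertion. The same argument applies to $h\,\partial_hU$. □

**Lemma 2.** *Let $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$, and let $u_n>0$ be nondecreasing. If*

$$E_n=(I-a_nB)E_{n-1}+a_n\,o(\|E_{n-1}\|+u_n),$$

*then $E_n=o(u_n)$.*

**Proof.** In the norm $|x|=(\int_0^\infty\|e^{-Bt}x\|^2dt)^{1/2}$ we have $|I-aB|\le1-2c_0a$ for some $c_0>0$ and all small $a>0$. Thus, for $\varepsilon>0$ and large $n$,

$$|E_n|\le(1-c_0a_n)|E_{n-1}|+c_0a_n\varepsilon u_n.$$

It follows that $(|E_n|-\varepsilon u_n)^+\le(1-c_0a_n)(|E_{n-1}|-\varepsilon u_{n-1})^+$. Hence this sequence tends to zero. □

**Proof of Proposition 1.** We work on the event where Lemma 1 holds and the oscillation of $W$ on $[n-1,n]$ is $O(\sqrt{\log n})$. This event does not involve the steps.

By (8), $\Lambda\le3\ell_n$ on $[n-1,n]\times[h_{n-1},h_n]$ for large $n$. Lemma 1 and (15) yield

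$$\|U(n-1,h_n)-U_{n-1}\|\le ca_n(h_n-h_{n-1})\ell_n^{1/2}=a_n\,o(u_n).$$

For each $h$ we have, pathwise, $dU=-h^{-1}BU\,dt+h^{-1/2}dW$. So $U(\cdot,h_n)$ oscillates by $O((a_n\log n)^{1/2})=o(u_n)$ on $[n-1,n]$. Integration over this interval gives

$$U_n=(I-a_nB)U_{n-1}+a_n^{1/2}(W(n)-W(n-1))+a_n\,o(u_n). \tag{18}$$

Let $\delta_n=a_n^{1/2}(S_n-W(n))$. Since $\delta_n=o(u_n)$ and $a_n/a_{n-1}=1+o(a_n)$,

$$\delta_n=(I-a_nB)\delta_{n-1}+a_n^{1/2}(V_n-W(n)+W(n-1))+a_n\,o(u_n).$$

Lemma 2 now applies to $E_n=Z_n-U_n-\delta_n$ and proves the first assertion.

For the second, Lemma 1 and (8) give $\|U_n\|=O(\ell_n^{1/2})$. It remains to check that $a_n\log n=o(\ell_n)$. This is clear for those $n$ with $a_n\le n^{-1/2}$. For the others, $\ell_n\ge\frac12\ln n$ by (8). □

We also need a lower estimate for $U$.

**Lemma 3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for $h\ge1$, $v\ge0$, $s\in\mathbf R$ and $T\ge h/c_\varepsilon$,*

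$$\mathbf P\Big(\max_{n\in\mathbf Z\cap(s,s+T]}\|U(n,h)\|<L\sqrt v\ \Big|\ \mathcal F_s\Big)\le\exp\Big(-c_\varepsilon\frac The^{-(1+\varepsilon)v}\Big).$$

**Proof.** Let $\zeta$ be a unit eigenvector for the largest eigenvalue of $\Sigma$. Choose $R\ge1$ with

$$\int_0^R\zeta^\top e^{-Bt}De^{-B^\top t}\zeta\,dt\ge L^2/(2+\varepsilon),$$

and put $g=\lceil Rh\rceil$. Given $\mathcal F_{n-g}$, the variable $\zeta^\top U(n,h)$ is normal with at least this variance. Whatever its conditional mean, its modulus exceeds $L\sqrt v$ with conditional probability at least

$$\mathbf P\big(N(0,1)\ge\sqrt{(2+\varepsilon)v}\big)\ge ce^{-(1+\varepsilon)v}.$$

Apply this successively at the times $\lceil s\rceil+ig$, $1\le i\le(T-1)/g$. □

## 4. Proofs of Theorems 1–3

We begin with four lemmas. The first describes a barrier that no monotone sequence can avoid. The other three are used to construct exceptional steps.

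For $\delta\in(0,1]$ and $N=2^k$ put

$$H_j=Ne^{-\delta j},\qquad J_j=\Big(N+\frac N{j+1},\,N+\frac Nj\Big],\qquad j^*=\lfloor\delta^{-1}\ln N\rfloor.$$

**Lemma 4.** *Let $(h_n)$ be nondecreasing, with $h_N\ge1$ and $h_{2N}\le H_{j_0}$ for some $j_0\ge1$. Let integers $t_j\in J_j$ be given for $j_0\le j\le j^*$. Then $H_{j+1}<h_{t_j}\le H_j$ for at least one such $j$.*

**Proof.** The inequality $h_{t_j}\le H_j$ holds for $j=j_0$. Take the largest $j\le j^*$ for which it holds. If $j<j^*$, then $t_{j+1}<t_j$ gives $h_{t_j}\ge h_{t_{j+1}}>H_{j+1}$. If $j=j^*$, then $h_{t_j}\ge1>H_{j+1}$. □

For the constructions we use the coordinates $x=\ln t$ and $y=\ln(t/h)$, and write $G(x,y)=U(e^x,e^{x-y})$. For $x_0\ge2\eta\ge0$ consider the rising and falling segments

$$\Gamma^\pm(x_0,\eta)=\{(x_0\pm y,\,y):0\le y\le\eta\}.$$

Each is covered by $ce^\eta$ cells. For $\Gamma^+$ this holds because $h$ is constant and $t/h\le e^\eta$. On $\Gamma^-$, the points with $\lfloor\ln h\rfloor=j$ need at most $e^{1+(x_0-j)/2}$ cells, and we sum over $x_0-2\eta-1<j\le x_0$.

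**Lemma 5.** *Let $m_k=\lceil(\ln k)^{1/2}\rceil$. Almost surely, for all large integers $k$, all integers $1\le\eta\le k/2$ and either sign, there is $i\in\{k+1,\dots,k+m_k\}$ with*

$$\sup_{\Gamma^\pm(i,\eta)}\|G\|\le L\eta^{1/2}+c(\ln k)^{1/4}.$$

**Proof.** Fix $k$, $\eta$ and the sign, and call the supremum $M_i$. By (17), $\mathbf EM_i\le L\eta^{1/2}+c$.

Take points $(x,y)$ and $(x',y')$ on the segments with indices $i$ and $i'$, where $x\le x'$ and $s=|i-i'|\ge1$. We claim that

$$\|\mathbf E\,G(x,y)G(x',y')^\top\|\le ce^{-s/8}. \tag{19}$$

If $|\ln(h/h')|\ge s/4$, this follows from (13). That covers rising segments, for which $\ln h=i$. On falling segments $i=2x-\ln h$. So in the remaining case $x'-x\ge3s/8$, and

$$y'=y+(x'-x)-\ln(h'/h)\ge s/8.$$

Then $(t'-t)/h'=e^{y'}(1-e^{x-x'})\ge ce^{s/8}$, and (13) again gives (19).

The average $\overline M=m_k^{-1}\sum_iM_i$ is the supremum of the Gaussian process $m_k^{-1}\sum_i\zeta_i^\top G(P_i)$, where the $\zeta_i$ are unit vectors and $P_i\in\Gamma^\pm(i,\eta)$. By (19), the variances of this process are at most $c/m_k$. Hence (16) gives

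$$\mathbf P\big(\min_iM_i>\mathbf E\overline M+z\big)\le e^{-cm_kz^2}.$$

If $z$ is a large multiple of $(\ln k)^{1/4}$, the right side is at most $k^{-3}$. This is summable over $\eta$ and $k$. □

**Lemma 6.** *Almost surely the following holds. Let $f$ be a $C^1$ function with $f'(x)\to0$ and $10\sqrt{\ln x}\le f(x)\le(\ln x)^2$ for large $x$. Then there is a $1$-Lipschitz function $\phi$ such that, for large $x$,*

$$|\phi(x)-f(x)|\le\sqrt{\ln x},\qquad\|G(x,\phi(x))\|\le Lf(x)^{1/2}+c(\ln x)^{1/4}. \tag{20}$$

*The constant $c$ depends only on $B$ and $D$.*

**Proof.** The graph of $\phi$ will be a zigzag with slopes $\pm1$ that crosses the graph of $f$ at points $x_1<x_2<\cdots$. Start with slope $+1$ at $(x_1,f(x_1))$, where $x_1$ is large. In particular, we require $|f'|\le1/3$ from $x_1$ on.

Suppose that $\phi$ crosses $f$ at $x_\nu$ with slope $\pm1$. Apply Lemma 5 with the opposite sign and with

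$$k=\lceil x_\nu\pm f(x_\nu)\rceil,\qquad\eta=\lceil f(x_\nu)+5\sqrt{\ln x_\nu}\rceil.$$

Continue along the present line until it meets the line carrying the selected segment. Since $x\pm y$ grows at rate $2$, this happens at $x_\nu+s$ with $1/2\le s\le(m_k+1)/2$. There $|\phi-f|\le4s/3$.

Now follow the selected line. The gap closes at rate at least $2/3$, so the next crossing satisfies

$$1/2\le x_{\nu+1}-x_\nu\le3s\le2\sqrt{\ln x_\nu}.$$

This defines $\phi$ on $[x_1,\infty)$ and proves the first bound in (20).

The line selected at $x_\nu$ is used only within $[x_\nu,x_{\nu+2}]$, an interval of length at most $5\sqrt{\ln x_\nu}$. On this interval $0\le\phi\le\eta$, so the part used lies in the selected segment. Moreover, $\eta\le f(x)+7\sqrt{\ln x}$ there. The second bound follows from Lemma 5. □

**Lemma 7.** *Let $0<\beta<\rho<\rho'<\beta+1$, and define the tents $\chi_i(x)=\beta\ln i-|x-i|$. Almost surely, for every large $K=2^k$ there is an integer $i\in(K,2K]$ such that*

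(a) *$\|G(x,\chi_i(x))\|\le L(\rho'\ln i)^{1/2}$ whenever $\chi_i(x)\ge0$;*

(b) *$\|G(\ln n,\chi_i(\ln n))\|\ge L(\rho\ln i)^{1/2}$ for some integer $n\in(e^{i-1},e^i]$.*

**Proof.** Fix $\rho<\rho_1<\rho_2<\rho'$. For $x\in[i-1,i]$ the tent corresponds to the constant value $h=e^ii^{-\beta}$. The event (b) belongs to $\mathcal F_{e^i}$. By Lemma 3, its conditional probability given $\mathcal F_{e^{i-1}}$ is at least $cK^{\beta-\rho_1}$. So the number of indices satisfying (b) stochastically dominates a binomial variable with mean $m=cK^{1+\beta-\rho_1}$. By Chebyshev's inequality, it exceeds $m/2$ except with probability at most $4/m$.

The nonnegative part of a tent is covered by $cK^\beta$ cells. By (16), property (a) fails with probability at most $cK^{\beta-\rho_2}$. By Markov's inequality, it fails for $m/2$ or more indices with probability at most $cK^{\rho_1-\rho_2}$.

Both exceptional probabilities are summable over $K=2^k$. Outside the two exceptional events, some index has both properties. □

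Finally, we turn curves into steps. Let $\psi$ be $1$-Lipschitz, with $\sqrt{\ln x}\le\psi(x)\le2(\ln x)^2$ for large $x$. Put

$$a_n=n^{-1}e^{\psi(\ln n)} \tag{21}$$

for large $n$, keep $a_n$ constant before that, and define $b_n$ by (7). The derivative of $te^{-\psi(\ln t)}$ lies almost everywhere in $[0,2e^{-\psi(\ln t)}]$. Thus

$$0\le h_n-h_{n-1}=O\big(e^{-\sqrt{\log\log n}}\big),\qquad a_n=n^{-1+o(1)},\qquad\ell_n=O((\log\log n)^2).$$

Under (10), this pair belongs to $\mathcal S(\omega)$ and satisfies (15) with $u_n=(\log\log n)^{1/4}$. Also $U_n=G(\ln n,\psi(\ln n))$.

**Proof of Theorem 1.** By Proposition 1 we may replace $Z_n$ with $U_n$. The upper bound follows from Lemma 1, because $\Lambda(n,h_n)\le\ell_n+\log\log n$.

For the lower bound fix a rational $\delta\in(0,1)$, and use the notation of Lemma 4. We look for an integer $t_j\in J_j$ with

$$\|U(t_j,H_j)\|\ge L\sqrt{(1-\delta)\delta j}. \tag{22}$$

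The length of $J_j$ is $H_je^{\delta j}/(j(j+1))$. By Lemma 3 with $\varepsilon=\delta$, for large $j\le j^*$ the probability that no such integer exists is at most $\exp(-cj^{-2}e^{\delta^3j})$. For each $j$, at most $e^{j^2}$ values of $k$ satisfy $\sqrt{\ln k}\le j$. By the Borel–Cantelli lemma, almost surely the integers $t_j$ exist for all large $k$ and all $\sqrt{\ln k}\le j\le j^*$. This event does not involve the steps.

Now let $(a,b)\in\mathcal S(\omega)$ with $\gamma_*<1$, and let $n\to\infty$ along a sequence on which $\log\log n/\ell_n\to\gamma_*$. Since

$$\sum_{i\le n}a_i\le(1+\ln n)\max_{m\le n}ma_m,$$

there are $m\le n$ with $\ln(ma_m)\ge(1-\gamma_*-o(1))\ell_n$. Necessarily $m\to\infty$. Choose $N=2^k$ with $2N\le m<4N$, and put $j_0=\lfloor\delta^{-1}\ln(ma_m/4)\rfloor$. Then $h_{2N}\le h_m\le H_{j_0}$. By (8), $j_0\ge\sqrt{\ln k}$ for large $n$.

Lemma 4 provides $j\ge j_0$ such that $t=t_j\in(N,n]$ satisfies $0\le\ln(H_j/h_t)<\delta$. By (22) and Lemma 1,

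$$\|U_t\|\ge L\sqrt{(1-\delta)\delta j_0}-c\delta\,\ell_t^{1/2},$$

where $c$ does not depend on $\delta$. Since $\ell_t\le\ell_n$, we obtain

$$\limsup_{t\to\infty}\ell_t^{-1/2}\|U_t\|\ge L\sqrt{(1-\delta)(1-\gamma_*)}-c\delta.$$

Let $\delta\to0$. □

**Proof of Theorem 2.** We work on the event where (10), Proposition 1, Theorem 1 and Lemma 6 hold, and where Lemma 7 holds for all rational parameters.

Put $r_1=1/g^*-1$ and $r_2=1/g_*-1$, so that $0\le r_1\le r_2\le\infty$. Choose a $C^1$ function $q\ge0$ with $q'\to0$, $\liminf q=r_1$ and $\limsup q=r_2$ at infinity. Define

$$r(x)=q(\ln\ln x),\qquad f(x)=r(x)\ln x+10\sqrt{\ln x},\qquad l(x)=(1+r(x))\ln x.$$

Then $r(x)=o(\ln\ln x)$, $xf'(x)=r(x)+o(1)$ and $xl'(x)=1+r(x)+o(1)$. So Lemma 6 applies to $f$, the function $l$ is eventually increasing, and $l(x/2)\sim l(x)$.

The resulting function $\phi$ satisfies $e^{\phi(x)}=x^{-1}e^{l(x)+o(\ln x)}$. Therefore

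$$\ln\int_{x_1}^xe^{\phi(s)}\,ds\sim l(x). \tag{23}$$

Here the upper estimate uses the monotonicity of $l$, and the lower one follows by integrating over $[x/2,x]$.

For the steps (21), the sum $\sum_{j\le n}a_j$ has the same order as $\int_{x_1}^{\ln n}e^{\psi(s)}ds$. The choice $\psi=\phi$ thus gives $\ell_n\sim l(\ln n)$, and hence $\gamma_*=g_*$ and $\gamma^*=g^*$. By (20),

$$\limsup_{x\to\infty}\frac{\|G(x,\phi(x))\|^2}{L^2\,l(x)}\le\limsup_{x\to\infty}\frac{r(x)}{1+r(x)}=1-g_*. \tag{24}$$

Together with Proposition 1 and Theorem 1, this settles the case $z=1-g_*$, and in particular the case $g^*=0$.

Let now $z>1-g_*$. Then $r_1<\infty$, and $\rho_0=z(1+r_1)$ lies in $(r_1,r_1+2]$. Choose rationals with

$$r_1<\beta_\nu<r_1+1,\qquad\beta_\nu<\rho_\nu<\rho_\nu'<\beta_\nu+1,\qquad\rho_\nu,\rho_\nu'\to\rho_0.$$

The oscillation of $r$ on $[K,2K]$ tends to zero. So for each $\nu$, Lemma 7 supplies tents with these parameters whose centres $i$ are arbitrarily large and have $r(i)$ arbitrarily close to $r_1$. Select one such tent $\chi^{(\nu)}$, with centre $i_\nu$, so that

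$$i_\nu\ge2i_{\nu-1},\qquad r(i_\nu)\to r_1,\qquad\chi^{(\nu)}>\phi\ \text{ on }[i_\nu-1,i_\nu].$$

The last requirement can be met because $\beta_\nu>r_1$. Use (21) with the $1$-Lipschitz function $\psi=\max\{\phi,\sup_\nu\chi^{(\nu)}\}$.

Where $\chi^{(\nu)}\ge0$ we have $l(x)\sim(1+r_1)\ln i_\nu$. The first $\nu$ tents add at most $4i_\nu^{1+r_1}$ to the integral in (23). Since $l$ increases, (23) remains true for $\psi$. Thus $\ell_n\sim l(\ln n)$, and $\gamma_*,\gamma^*$ are unchanged.

Where $\psi=\phi$, the bound (24) applies. Elsewhere we have property (a) of Lemma 7, and the points in (b) lie on the graph of $\psi$. Consequently

$$\limsup_{n\to\infty}\frac{\|U_n\|^2}{L^2\ell_n}=\frac{\rho_0}{1+r_1}=z.$$

Proposition 1 completes the proof. □

**Proof of Theorem 3.** Put $u_n=(\log\log n)^{1/4}$. For the upper bound take $f(x)=10\sqrt{\ln x}$ in Lemma 6 and $\psi=\phi$ in (21). Then $\|U_n\|\le c_2u_n$ for large $n$, and $Z_n-U_n=o(u_n)$ by Proposition 1.

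For the lower bound use the notation of Lemma 4 with $\delta=1$. Let $w=(\ln k)^{1/4}$ and $g_j=\lceil H_{j+1}\rceil$, so that $H_{j+1}\le g_j\le H_j$ for $j\le j^*$. Let $\mathcal E_{kj}$ be the event that

$$\|W(t)-W(t-g_j)\|\ge w(\|D\|g_j)^{1/2} \tag{25}$$

for some integer $t$ with $[t-g_j,t]\subset\overline{J_j}$. These events are independent as $k$ and $j$ vary.

There is an absolute constant $j_0$ such that, for $j_0\le j\le j^*$, the interval $\overline{J_j}$ contains at least $e^j/(2j^2)\ge1$ nonoverlapping intervals of this form. For large $k$, each satisfies (25) with probability at least $e^{-3w^2/4}$. Hence

$$\mathbf P(\mathcal E_{kj})\ge e^{-w^2}\quad(j_0\le j\le w^2),\qquad\mathbf P(\mathcal E_{kj}^{\,c})\le\exp\Big(-\frac{e^{j/4}}{2j^2}\Big)\quad(w^2<j\le j^*).$$

For large $k$ it follows that

$$\mathbf P\Big(\bigcap_{j=j_0}^{j^*}\mathcal E_{kj}\Big)\ge\tfrac12e^{-w^4}=\frac1{2k}.$$

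By independence, almost surely this intersection occurs for infinitely many $k$.

Let $(a,b)\in\mathcal S(\omega)$ satisfy $\limsup\|Z_n\|/u_n<K<\infty$. Theorem 1 and (8) force $\gamma_*=1$, so $na_n\le(\log n)^2$ eventually. By (10), $a_n^{1/2}\max_{i\le n}\Delta_i\to0$.

Since $h_n=o(n)$, we have $h_{2N}\le H_{j_0}$ for large $k$. Lemma 4 therefore yields, for infinitely many $k$, integers $t$ and $g$ with $N\le t-g<t\le2N$, $h_t/e\le g\le eh_t$ and

$$\|S_t-S_{t-g}\|\ge\big((\|D\|/e)^{1/2}-o(1)\big)\,u_th_t^{1/2}. \tag{26}$$

On the other hand, (14) can be written as

$$V_i=h_i^{1/2}(Z_i-Z_{i-1})+a_i^{1/2}(BZ_{i-1}-R_i).$$

Sum over $t-g<i\le t$. By summation by parts and the monotonicity of $h_i$, the first terms contribute at most $2Ku_th_t^{1/2}$ in norm. By (5), $h_{t-g}\sim h_t$, so the second terms contribute at most $(e\|B\|K+o(1))u_th_t^{1/2}$. Comparison with (26) gives

$$K\ge c_1:=\frac{(\|D\|/e)^{1/2}}{2+e\|B\|}.\qquad\square$$

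## 5. Exceptional step sizes for the nonlinear equation (1)

Assume that $F(x)=A(x-\theta)+o(\|x-\theta\|)$ as $x\to\theta$. For a given sample point and given steps, call a solution of (1) *regular* if

$$X_n\to\theta,\qquad\|\Psi_n\|=O(b_na_n^{-1/2})+o(\|X_{n-1}-\theta\|).$$

The initial value and the bias may depend on the steps.

**Theorem 4.** *Put $Z_n=a_n^{1/2}b_n^{-1}(X_n-\theta)$. For almost every $\omega$, the bounds (11) hold for all $(a,b)\in\mathcal S(\omega)$ and all regular solutions. Under (10), all these solutions also satisfy $\limsup\|Z_n\|/(\log\log n)^{1/4}\ge c_1$, and the pairs constructed in Theorems 2 and 3 have the stated properties for each of their regular solutions.*

**Proof.** By (6) and regularity, $Z_n$ satisfies (14). The proofs in Section 4 use nothing else about $Z_n$. □

Convergence is also a hypothesis in Koval and Schwabe (2003). It can be checked path by path if, for example, $\Psi_n=0$, $F$ is Lipschitz and $(x-\theta)^\top F(x)\ge c\|x-\theta\|^2$. In that case $E_n=X_n-\theta-Y_n$ satisfies

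$$\|E_n\|\le(1-ca_n)\|E_{n-1}\|+O(a_n\|Y_{n-1}\|)$$

for large $n$. So $X_n\to\theta$ whenever $Y_n\to0$. By (11), this covers all the pairs we constructed.

The following special cases are immediate from Theorems 1, 2 and 4.

**Corollary 1.** *For almost every $\omega$, the law (3) holds for (2), and for all regular solutions of (1), simultaneously for all $(a,b)\in\mathcal S(\omega)$ with $\ell_n/\log\log n\to\infty$. This includes all pairs in $\mathcal S(\omega)$ with $a_n\ge n^{-\alpha}$ eventually, for some $\alpha<1$.*

**Corollary 2.** *Assume (10). For almost every $\omega$ and every $r\ge0$, the constants produced in (2) by the pairs in $\mathcal S(\omega)$ with $\ell_n\sim(1+r)\log\log n$ form the interval*

$$\left[\sqrt{\frac r{r+1}}\,L,\ \sqrt{\frac{r+2}{r+1}}\,L\right].$$

For $r>0$ these steps have asymptotically the same $\ell_n$ as $a_n=(\log n)^r/n$.

**Remark.** If $b_n=a_n$, condition (6) says that $h_n-h_{n-1}\to\tau$. For $\tau>0$ such steps violate (5). None of them is exceptional, provided that $\Delta_n=o(\sqrt{n\log\log n})$ a.s. Indeed, put $a_n^0=1/(\tau n)$ and $\widetilde Z_n=(a_n^0)^{1/2}h_nY_n=(1+o(1))Z_n$. Since $h_n/h_{n-1}=1+(1+o(1))/n$, the sequence $\widetilde Z_n$ satisfies (14) with $a_n^0$ in place of $a_n$. So does the standardized error $Z_n^0$ for the deterministic steps $a_n^0$, which obeys (3) outside one null set. Lemma 2 gives $\widetilde Z_n-Z_n^0=o(\sqrt{\log\log n})$, and $\ell_n\sim\log\log n$.

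We close with the Robbins–Monro procedure

$$X_n=X_{n-1}-a_n\Phi(X_{n-1},\xi_n), \tag{27}$$

where the $\xi_n$ are i.i.d. Here a change of steps also changes the errors. Suppose that, uniformly in $\xi$,

$$\Phi(x,\xi)=\Phi(\theta,\xi)+A(\xi)(x-\theta)+o(\|x-\theta\|),$$

where $A(\cdot)$ is bounded and $\mathbf EA(\xi_1)=A$. Suppose further that $V_n=-\Phi(\theta,\xi_n)$ is centred, has covariance $D$ and has a moment of order $p>2$. Least-squares regression with bounded regressors is an example. Take $\tau=0$ and $b_n=a_n$.

**Corollary 3.** *Under these assumptions, all conclusions of Theorem 4 hold, with a possibly smaller $c_1>0$, for the steps satisfying (5) and $a_n=O(n^{-2/p})$ and for the solutions of (27) that converge to $\theta$.*

**Proof.** Conditions (9) and (10) hold by the strong approximation quoted in Section 2, and the steps (21) are $O(n^{-2/p})$. Recursion (14) holds with $A_n=A(\xi_n)$ in place of $B=A$. In the last estimate in the proof of Theorem 3 we replace $\|B\|$ by $\sup_\xi\|A(\xi)\|$. It remains to recover Proposition 1. The difference $E_n=Z_n-U_n-\delta_n$ now satisfies

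$$E_i=E_{i-1}-a_iA_iE_{i-1}-a_i(A_i-A)U_{i-1}+a_i\,o(\|E_{i-1}\|+u_i). \tag{28}$$

Divide time into consecutive deterministic blocks $(n,n+m]$ with $m=\lceil n^{1/p}\rceil$. By Hoeffding's inequality, the block averages of $A_i-A$ tend to zero almost surely. Almost surely, too, $W$ oscillates by $O(\sqrt{m\log n})$ on a block. Neither event involves the steps.

Put $\alpha=ma_n=O(n^{-1/p})$. On a block, $a_i/a_n\to1$ uniformly by (5), and hence $\sum_ia_i(A_i-A)=o(\alpha)$. By (18) and summation by parts,

$$U_i-U_n=O\big(\alpha u_i+\sqrt{\alpha\log n}\big)=o(u_i).$$

By (28), $E_i-E_n=O(\alpha(\|E_n\|+u_i))$. Summing (28) over the block therefore gives

$$E_{n+m}=(I-\alpha A)E_n+\alpha\,o(\|E_n\|+u_{n+m}).$$

The numbers $\alpha$ tend to zero and have divergent sum. Lemma 2, applied to the sequence of blocks, yields $E_n=o(u_n)$ at their endpoints. The bound on $E_i-E_n$ extends this to all indices. □

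## References

Book, S.A., Shore, T.R., 1978. On large intervals in the Csörgő–Révész theorem on increments of a Wiener process. Z. Wahrsch. Verw. Gebiete 46, 1–11.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Chen, G., Kong, F., Lin, Z., 1986. Answers to some questions about increments of a Wiener process. Ann. Probab. 14, 1252–1261.

Csörgő, M., Révész, P., 1979. How big are the increments of a Wiener process? Ann. Probab. 7, 731–737.

Einmahl, U., 1987. Strong invariance principles for partial sums of independent random vectors. Ann. Probab. 15, 1419–1440.

Einmahl, U., 1989. Extensions of results of Komlós, Major and Tusnády to the multivariate case. J. Multivariate Anal. 28, 20–68.

Hanson, D.L., Russo, R.P., 1983. Some results on increments of the Wiener process with applications to lag sums of i.i.d. random variables. Ann. Probab. 11, 609–623.

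Kahane, J.-P., 1974. Sur l'irrégularité locale du mouvement brownien. C. R. Acad. Sci. Paris Sér. A 278, 331–333.

Koval, V., Schwabe, R., 1998. Exact bounds for the rate of convergence in general stochastic approximation procedures. Stochastic Anal. Appl. 16, 501–515.

Koval, V., Schwabe, R., 2003. A law of the iterated logarithm for stochastic approximation procedures in d-dimensional Euclidean space. Stochastic Process. Appl. 105, 299–313.

Ledoux, M., 2001. The Concentration of Measure Phenomenon. Amer. Math. Soc., Providence, RI.

Mokkadem, A., Pelletier, M., 2005. The compact law of the iterated logarithm for multivariate stochastic approximation algorithms. Stochastic Anal. Appl. 23, 181–203.

Orey, S., Taylor, S.J., 1974. How often on a Brownian path does the law of iterated logarithm fail? Proc. London Math. Soc. 28, 174–192.

Ou, W., Paudice, A., Wang, X., 2026. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

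Pelletier, M., 1998. On the almost sure asymptotic behaviour of stochastic algorithms. Stochastic Process. Appl. 78, 217–244.

Pham, T., Rinaldo, A., Sarkar, P., 2025. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273.
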